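\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Sy{\mathcal{S}}
\def\Q{\mathcal{Q}}
\def\C{\mathcal{C}}
\def\V{\mathcal{V}}
\def\lm{\lambda}
\def\Lm{\Lambda}
\def\olm{\bar\lambda}
\def\ox{\bar x}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\def\dn{\downarrow}
\def\dist{{\rm dist}}
\def\dom{{\rm dom}\,}
\def\epi{{\rm epi}\,}
\def\rge{{\rm rge}\,}
\def\inter{{\rm int}\,}
\def\diag{{\rm diag}}
\def\tr{{\rm tr}}

\begin{document}
\begin{center}
{\large\bf FRACTIONAL-POWER SENSITIVITY OF SECOND-ORDER CONE AND SEMIDEFINITE PROGRAMS UNDER SECOND-ORDER SUFFICIENCY}
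\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} The perturbation theory of conic programs provides expansions of optimal solutions of orders $t$ and $t^{1/2}$. It yields no leading term if the linearized problem neither attains its infimum nor has a ray of descent. This can happen for second-order and semidefinite cones, and it is tied to the failure of calmness of Lagrange multipliers. We determine the missing terms for twice continuously differentiable data. If multipliers exist, solutions move at the exact order $t^\theta$, where the rational number $\theta\in(1/2,1)$ depends only on first derivatives. The leading coefficients solve an auxiliary problem in which the usual second-order form is supplemented by a convex term homogeneous of negative degree. For KKT points this requires only the second-order sufficient condition. If no multiplier exists, the optimal value has a leading term of order strictly between $1/2$ and $1$. All rational exponents in these ranges occur for second-order cone programs. We also derive limit laws for sample average approximations, including a cube-root law for a single second-order cone.

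\section{Introduction}\label{intro}

This paper concerns the {\em parametric conic programs}
\begin{equation}\label{P}
\mbox{minimize }\;f(x,t)\;\mbox{ subject to }\;\Phi(x,t)\in\Theta,
\end{equation}
where $x\in\R^n$, the parameter $t\ge0$ is small, $f$ and $\Phi$ are $C^2$-smooth around $(\ox,0)$, and $\Theta$ is a closed convex subset of a Euclidean space. The sets we have in mind are products of polyhedra, {\em second-order cones} $\Q:=\{(y_0,y_r)\,|\,\|y_r\|\le y_0\}$, and cones $\Sy^s_+$ of {\em positive semidefinite} matrices. Suppose that $\ox$ solves \eqref{P} for $t=0$ and satisfies a {\em second-order sufficient condition} (SOSC). We seek the leading terms, as $t\dn0$, of the optimal solutions $x(t)$ and of the optimal value $\vartheta(t)$.

For nonlinear programs this question was answered in \cite{s88,gj,ac,b92}. Bonnans, Cominetti and Shapiro extended the answer to conic constraints; see \cite{bcs} and \cite[Sections~4.7 and 4.8]{bs}. Their theory is organized around the {\em linearized problem}
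\begin{equation}\label{PL}
\mbox{minimize }\;\la\nabla_xf(\ox,0),h\ra\;\mbox{ subject to }\;\nabla_x\Phi(\ox,0)h+\nabla_t\Phi(\ox,0)\in T_\Theta\big(\Phi(\ox,0)\big).
\end{equation}
Under a directional constraint qualification, it distinguishes three regimes. Solutions are Lipschitzian in $t$ if \eqref{PL} has an optimal solution and the SOSC holds with the multipliers that solve the dual of \eqref{PL}. They have expansions of order $t^{1/2}$ if the SOSC needs other multipliers. Finally, both $x(t)$ and $\vartheta(t)$ move at the order $t^{1/2}$ if \eqref{PL} has a ray of descent.

A feasible linear program has either an optimal solution or a ray of descent. For nonpolyhedral sets there are {\em two more possibilities}. First, the infimum in \eqref{PL} may be finite and unattained. Under the SOSC of the Lipschitzian regime, the classical results then say only that $x(t)-\ox$ is $o(t^{1/2})$ and is not $O(t)$. In \cite[Example~4.54]{bs} it has order $t^{2/3}$. Second, the infimum may be $-\infty$ with no ray of descent. The classical expansion then reduces to $\vartheta(t)=\vartheta(0)+o(t^{1/2})$. We know of no general description of the leading terms in either case.

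The first possibility also obstructs the analysis of algorithms. In their study of the augmented Lagrangian method for second-order cone programs, Hang, Mordukhovich and Sarabi \cite[Theorem~3.1]{hms} obtained a Lipschitzian error bound for the KKT system from the SOSC and the {\em calmness of the multiplier mapping}. They showed in \cite[Example~3.2]{hms} that even the primal part of this bound fails without calmness. The related works \cite{dsz,ms,wd,zd} impose or characterize conditions that exclude such behavior.

Our goal is to describe what happens when these conditions fail. The main tool is a {\em fractional derivative of the multiplier mapping}. Its order $\gamma\in(0,1]$ is determined by the data of \eqref{PL}, and $\gamma<1$ corresponds to the unattained infimum. In this case we prove, under the remaining assumptions of the Lipschitzian regime, that
\begin{equation}\label{main}
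\dist\big(t^{-\theta}(x(t)-\ox);S\big)\to0,\qquad\vartheta(t)=\vartheta(0)+t\,\vartheta_1+t^{2\theta}F_*+o(t^{2\theta}),\qquad\theta:=\frac1{2-\gamma}.
\end{equation}
Here $\vartheta_1$ is the classical first-order coefficient, while $F_*>0$ and $S\not\ni0$ are the optimal value and the solution set of an auxiliary problem. That problem contains the Hessian of the Lagrangian, the usual curvature term of $\Theta$, and a new convex term $\pi_\lm$ that is {\em positively homogeneous of negative degree}. We obtain a parallel result for the second possibility.

For polynomial data, the existence of some Puiseux expansion follows from real algebraic geometry. That argument identifies neither the exponent nor the coefficient, and it does not apply to $C^2$ data. Our results show that the exponent is fixed by the first derivatives of the data and the coefficients by the first two.

The paper is organized as follows. Section~\ref{prel} collects the required background. Section~\ref{frac} constructs the {\em fractional derivative} and the term $\pi_\lm$. Section~\ref{kkt} gives the exact asymptotics of {\em perturbed KKT points} under the SOSC alone. Section~\ref{val} establishes the {\em expansions of optimal values and solutions} in the two missing regimes. Section~\ref{calc} shows that the auxiliary problem behind \eqref{main} is again a conic program, computes $\pi_\lm$ in {\em closed form} in the basic cases, and realizes all rational exponents. Section~\ref{stat} derives {\em limit laws} for sample average approximations.

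Our notation follows \cite{bs,rw}. The symbol $\B$ denotes the closed unit ball, $K^\circ$ the polar of a cone $K$, $N_K$ its normal cone mapping, and $\delta_K$ its indicator function. The adjoint and range of a linear operator are $A^*$ and $\rge A$, and $\ph^*$ is the Fenchel conjugate of $\ph$. The letter $M$ stands for positive constants that may change from line to line.

\section{Preliminaries from Variational Analysis and Semialgebraic Geometry}\label{prel}

Our standing assumption is that $\Theta$ is {\em $C^2$-cone reducible to a semialgebraic cone} at $\bar y:=\Phi(\ox,0)$. This means that $\Theta$ coincides near $\bar y$ with $\Xi^{-1}(K)$, where $K$ is a closed convex semialgebraic cone in a Euclidean space $Y$ and $\Xi$ is a $C^2$ mapping with $\Xi(\bar y)=0$ and $\nabla\Xi(\bar y)$ surjective. The products mentioned in Section~\ref{intro} have this property, with $K$ a product of a zero cone, half-lines, second-order cones, and semidefinite cones; see \cite[Section~3.4.4]{bs} and \cite{br}. Replacing $\Phi$ by $\Xi\circ\Phi$, we assume from now on that
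\[
\Theta=K\quad\mbox{and}\quad\Phi(\ox,0)=0.
\]
This replacement puts the multipliers in one-to-one correspondence. On the critical cone it adds the second subderivative of $\delta_\Theta$ to the Hessian of the Lagrangian \cite[Theorem~6.2]{mms}, so the forms $q_\lm$ below include the usual curvature term. In all proofs we take $\ox=0$ and $f(\ox,0)=0$.

Let $L(x,\lm):=f(x,0)+\la\lm,\Phi(x,0)\ra$, and put
\begin{gather*}
c:=\nabla_xf(\ox,0),\qquad A:=\nabla_x\Phi(\ox,0),\qquad b:=\nabla_t\Phi(\ox,0),\qquad g(\lm):=c+A^*\lm,\\
H_\lm:=\nabla^2_{xx}L(\ox,\lm),\qquad q_\lm(h):=\la H_\lm h,h\ra,\qquad y(h):=\tfrac12\nabla^2_{xx}\Phi(\ox,0)(h,h).
\end{gather*}
The {\em Lagrange multipliers}, the {\em singular multipliers}, and the {\em critical cone} are given by
\[
\Lm:=\{\lm\in K^\circ\,|\,g(\lm)=0\},\qquad\Lm^\infty:=K^\circ\cap\ker A^*,\qquad\C:=\{h\,|\,Ah\in K,\ \la c,h\ra\le0\}.
\]
For each $\lm\in\Lm$ we have $\C=\{h\,|\,Ah\in K,\ \la\lm,Ah\ra=0\}$. The SOSC at $(\ox,\olm)$ with $\olm\in\Lm$, in the form used in \cite{hms}, reads
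\begin{equation}\label{sosc}
q_{\olm}(h)>0\quad\mbox{for all }\;h\in\C\setminus\{0\}.
\end{equation}
Problem \eqref{PL} now consists in minimizing $\la c,h\ra$ subject to $Ah+b\in K$. The optimal value and the solution set of its dual are
\[
\sigma(b):=\sup_{\lm\in\Lm}\la b,\lm\ra\quad\mbox{and}\quad\Lm_b:=\{\lm\in\Lm\,|\,\la b,\lm\ra=\sigma(b)\}.
\]
The {\em directional regularity} condition of \cite{go,bs}, which is weaker than Robinson's constraint qualification $\Lm^\infty=\{0\}$, requires that
\begin{equation}\label{dr}
b\in\inter(K+\rge A),\quad\mbox{or equivalently,}\quad\la b,\lm\ra<0\;\mbox{ for all }\;\lm\in\Lm^\infty\setminus\{0\}.
\end{equation}
Under \eqref{dr} the optimal value of \eqref{PL} equals $\sigma(b)$ by conic duality, where $\sup\emptyset=-\infty$. If $\Lm\ne\emptyset$, then $\Lm^\infty$ is its recession cone, and so \eqref{dr} holds exactly when $\Lm_b$ is nonempty and bounded.

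Functions $\ph_k$ {\em epi-converge} to $\ph$ if $\liminf\ph_k(\xi^k)\ge\ph(\xi)$ whenever $\xi^k\to\xi$, and if each $\xi$ has a {\em recovery sequence} $\xi^k\to\xi$ with $\ph_k(\xi^k)\to\ph(\xi)$. This is equivalent to pointwise convergence of the distances to the epigraphs. Epi-limits are lower semicontinuous (l.s.c.), they preserve convexity, and they are stable under adding continuous functions that converge uniformly on bounded sets. We use the following facts from \cite[Theorems~11.34, 7.31, and 7.33]{rw}, in which $\ph_k$ epi-converge to a proper function $\ph$.
\begin{itemize}
\item[{\bf(E1)}] If all $\ph_k$ are proper, l.s.c., and convex, then $\ph_k^*$ epi-converge to $\ph^*$.
\item[{\bf(E2)}] If $\xi^k$ minimizes $\ph_k$ and $\xi^k\to\xi$, then $\xi$ minimizes $\ph$ and $\ph_k(\xi^k)\to\ph(\xi)$.
\item[{\bf(E3)}] Suppose that $\ph_k$ are l.s.c.\ and that, for each $\alpha\in\R$, the sets $\{\ph_k\le\alpha\}$ are uniformly bounded for large $k$. Then ${\rm argmin}\,\ph$ is nonempty and compact, $\inf\ph_k\to\min\ph$, and $\dist(\xi^k;{\rm argmin}\,\ph)\to0$ whenever $\ph_k(\xi^k)-\inf\ph_k\to0$.
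\end{itemize}
We also need three properties of semialgebraic functions; see \cite{bcr} and \cite[Chapter~6, Section~2]{vdd}.
\begin{itemize}
\item[{\bf(S1)}] A real semialgebraic function of $\ve>0$ either vanishes for all small $\ve$ or equals $a\ve^r(1+o(1))$ as $\ve\dn0$, with $a\ne0$ and $r$ rational.
\item[{\bf(S2)}] If $\ph_\ve(\xi)$ is semialgebraic in $(\ve,\xi)$, then $\ph_\ve$ has a semialgebraic epi-limit as $\ve\dn0$. This follows by applying (S1) to $\ve\mapsto\dist(\zeta;\epi\ph_\ve)$.
\item[{\bf(S3)}] If a real semialgebraic function on $P\times Z$ is continuous in $z\in Z$ for each $p\in P$, then $P$ has a finite semialgebraic partition $\{P_i\}$ such that the function is continuous on each $P_i\times Z$.
\end{itemize}

The next lemma allows us to insert nonlinear terms into convex epi-limits.

\begin{lemma}[\bf nonlinear substitution]\label{subst}
Let convex functions $\ph_k$ on $\R^n\times Y$ epi-converge to a proper function $\ph$. Let continuous mappings $w_k\colon\R^n\to Y$ converge to $w$ uniformly on bounded sets, and put $G_k(h):=\ph_k(h,w_k(h))$. Then $\liminf G_k(h^k)\ge\ph(h,w(h))$ whenever $h^k\to h$. If $\ph(h,\cdot)$ is finite around $w(h)$, then $G_k(h^k)\to\ph(h,w(h))$ for some $h^k\to h$.
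\end{lemma}
\begin{proof}
The first assertion is immediate. For the second, fix $\eta>0$. The convex function $\ph(h,\cdot)$ is continuous at $w(h)$. Hence there is a simplex $\Delta\subset Y$ with $w(h)\in\inter\Delta$ whose vertices $a_i$ satisfy $\ph(h,a_i)\le\ph(h,w(h))+\eta$. Take recovery sequences $(h_i^k,a_i^k)\to(h,a_i)$, and let $(J_k,E_k)$ be the affine mapping on $\Delta$ that sends $a_i$ to $(h_i^k,a_i^k)$. The continuous mappings
\[
a\mapsto a-E_k(a)+w_k\big(J_k(a)\big)
\]
converge uniformly on $\Delta$ to the constant $w(h)$. For large $k$ they map $\Delta$ into itself and have fixed points $a^k$ by Brouwer's theorem. Then $h^k:=J_k(a^k)\to h$ and $w_k(h^k)=E_k(a^k)$. Convexity gives $G_k(h^k)\le\max_i\ph_k(h_i^k,a_i^k)$, and so $\limsup G_k(h^k)\le\ph(h,w(h))+\eta$. A diagonal argument in $\eta$ finishes the proof.
\end{proof}

\section{Fractional Derivatives of Multiplier Mappings}\label{frac}

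Everything in this section depends only on the first-order data $(c,A,b,K)$. We study the mapping $v\mapsto\{\lm\in K^\circ\,|\,g(\lm)=v\}$, which is the multiplier mapping of \cite{hms} with unperturbed constraints. We first measure how fast it expands in the direction $b$.

\begin{proposition}[\bf directional exponent]\label{expo}
Let $\Lm_b\ne\emptyset$. There is a largest number $\gamma=\gamma(b)\in(0,1]$ such that on each bounded subset of $K^\circ$ we have, with some constant $M$,
\begin{equation}\label{hold}
\la b,\lm\ra-\sigma(b)\le M\|g(\lm)\|^\gamma.
\end{equation}
This number is rational. It equals $1$ if and only if \eqref{PL} has a feasible point $h$ with $\la c,h\ra=\sigma(b)$.
\end{proposition}
\begin{proof}
Fix $\olm\in\Lm_b$ and define
\begin{equation}\label{omega}
\omega(\ve):=\max\big\{\la b,\lm\ra-\sigma(b)\;\big|\;\lm\in K^\circ\cap(\olm+\B),\ \|g(\lm)\|\le\ve\big\},\qquad\ve\ge0.
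\end{equation}
This function is nonnegative, bounded, concave, and semialgebraic. By compactness it tends to $\omega(0)=0$ as $\ve\dn0$. If it vanishes near $0$, put $\gamma:=1$. Otherwise (S1) gives
\begin{equation}\label{puis}
\omega(\ve)=a\ve^\gamma(1+o(1))\quad\mbox{with }\;a>0
\end{equation}
and a rational $\gamma>0$, and concavity forces $\gamma\le1$. Thus \eqref{hold} holds on $K^\circ\cap(\olm+\B)$ with this exponent and with no larger one in $(0,1]$. If $\lm\in K^\circ$ and $\|\lm-\olm\|\le R$ with $R\ge1$, we apply this estimate to $\olm+(\lm-\olm)/R$. This proves \eqref{hold} on every bounded set.

If $Ah+b\in K$ and $\la c,h\ra=\sigma(b)$, then $\la b,\lm\ra-\sigma(b)\le-\la g(\lm),h\ra$ on $K^\circ$, and so $\gamma=1$. Conversely, let $\gamma=1$. Then $\olm$ is a local, hence global, maximizer of the concave function $\la b,\cdot\ra-M\|g(\cdot)\|$ over $K^\circ$. The optimality condition yields $h$ with $Ah+b\in N_{K^\circ}(\olm)=K\cap\{\olm\}^\perp$. Therefore $\la c,h\ra=-\la\olm,Ah\ra=\sigma(b)$.
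\end{proof}

Since $\la b,\lm\ra-\sigma(b)\le\|b\|\,\dist(\lm;\Lm)$, calmness of the multiplier mapping at a point of $\Lm_b$ implies $\gamma=1$. If \eqref{dr} holds, then $\gamma<1$ means exactly that \eqref{PL} has no optimal solution.

Suppose now that $\gamma<1$. For $\ve>0$ consider the {\em fractional difference quotients}
\[
\psi_\ve(v,\lm)=\psi^b_\ve(v,\lm):=\begin{cases}\ve^{-\gamma}\big(\sigma(b)-\la b,\lm\ra\big)&\mbox{if }\;\lm\in K^\circ\mbox{ and }g(\lm)=\ve v,\\ \infty&\mbox{otherwise.}\end{cases}
\]
They are proper, l.s.c., and convex. By (S2) they have an epi-limit $\psi=\psi^b$ as $\ve\dn0$, which we call the {\em fractional derivative} of the multiplier mapping in the direction $b$. The new term in our expansions is its partial conjugate
\begin{equation}\label{pi}
\pi_\lm(h):=\sup_{v\in\R^n}\big\{\la v,h\ra-\psi(v,\lm)\big\},\qquad\lm\in\Lm_b,\ h\in\R^n.
\end{equation}

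\begin{theorem}[\bf properties of the fractional derivative]\label{prop}
Let $\Lm_b\ne\emptyset$ and $\gamma<1$. Then:\\[1ex]
{\bf(i)} $\psi$ is proper, l.s.c., and convex, $\dom\psi\subset\R^n\times\Lm_b$, and $\psi(sv,\lm)=s^\gamma\psi(v,\lm)$ for $s>0$.\\[1ex]
{\bf(ii)} For each $\lm\in\Lm_b$ the function $\pi_\lm$ is proper, l.s.c., convex, and nonnegative. The closure of its domain is $\C$, and $\pi_\lm(sh)=s^{-\gamma/(1-\gamma)}\pi_\lm(h)$ for $s>0$.\\[1ex]
{\bf(iii)} For all $h\in\R^n$ and $w\in Y$ we have $\psi^*(h,w)=\sup_{\lm\in\Lm_b}\{\la\lm,w\ra+\pi_\lm(h)\}$ and $\psi^*(0,w)=\infty$.
\end{theorem}
\begin{proof}
Estimate \eqref{hold} gives $\psi(v,\lm)\ge-M\|v\|^\gamma$ for $\lm$ in a bounded set. For $\lm\in\Lm_b$ we have $\psi_\ve(0,\lm)=0$, and hence $\psi(0,\lm)=0$. Thus $\psi$ is proper. If $(v^k,\lm^k)\to(v,\lm)$ and $\psi_{\ve_k}(v^k,\lm^k)$ is bounded above with $\ve_k\dn0$, then $\lm\in K^\circ$, $g(\lm)=0$, and $\la b,\lm\ra\ge\sigma(b)$. Hence $\lm\in\Lm_b$. The identity $\psi_\ve(sv,\lm)=s^\gamma\psi_{s\ve}(v,\lm)$ completes the proof of (i).

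The function $\pi_\lm$ is conjugate to a proper l.s.c.\ convex function that vanishes at the origin. So it is proper, l.s.c., convex, and nonnegative. Its homogeneity follows from the substitution $v=s^{-1/(1-\gamma)}v'$ in \eqref{pi}. For $\mu\in K^\circ$ and $s>0$, the points $\lm+s\ve(\mu-\lm)\in K^\circ$ show that $\psi(sg(\mu),\lm)\le0$, because $\gamma<1$. Thus $\pi_\lm(h)<\infty$ forces $\la g(\mu),h\ra\le0$ for all $\mu\in K^\circ$, which means that $h\in\C$. Conversely, each $d\in\C$ satisfies $\la v,d\ra\le0$ whenever $\psi(v,\lm)<\infty$. Hence $sh+d\in\dom\pi_\lm$ for all $h\in\dom\pi_\lm$ and $s>0$. Letting $s\dn0$ proves (ii).

The formula in (iii) follows from (i). Let $\lm_\ve$ attain the maximum in \eqref{omega}. By \eqref{puis}, a cluster point $(v,\lm)$ of the bounded family $(g(\lm_\ve)/\ve,\lm_\ve)$ satisfies $\psi(v,\lm)\le-a$. Therefore $\psi^*(0,w)\ge\la\lm,w\ra+as^\gamma$ for all $s>0$.
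\end{proof}

The exponent may jump when $b$ varies. The next result shows that this happens only on a negligible set. It is needed for the random perturbations of Section~\ref{stat}.

\begin{proposition}[\bf regular directions]\label{reg}
Let $\Lm$ be nonempty and bounded. There is an open semialgebraic set $\mathcal R\subset Y$, with complement of measure zero, on which $\gamma(\cdot)$ is locally constant and takes finitely many values. Moreover, for every $b\in\mathcal R$:\\[1ex]
{\bf(i)} $\Lm_b$ is a singleton.\\[1ex]
{\bf(ii)} Estimate \eqref{hold} holds on $K^\circ\cap(\Lm+\B)$ with one constant $M$ for all directions near $b$.\\[1ex]
{\bf(iii)} If $\gamma(b)<1$, then $\psi^{b^k}_{\ve_k}$ epi-converge to $\psi^b$ whenever $b^k\to b$ and $\ve_k\dn0$.
\end{proposition}
\begin{proof}
Define $\omega(b,\ve)$ by \eqref{omega} with $\Lm+\B$ in place of $\olm+\B$. This does not change the exponent. A nonzero polynomial $P(b,\ve,\omega)$ vanishes on the graph of this semialgebraic function. For $b$ outside a proper algebraic set we have $P(b,\cdot,\cdot)\ne0$, and an exponent $\gamma(b)<1$ must give the same order to two distinct monomials $\ve^i\omega^j$ of this polynomial. Hence $\gamma(\cdot)$ takes finitely many values there, each on a semialgebraic set.

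On such a set consider $\ve^{-\gamma}\omega(b,\ve)$ and, if $\gamma<1$, also $\dist(\zeta;\epi\psi^b_\ve)$. Extend both to $\ve=0$ by their limits. These functions are finite and semialgebraic. For fixed $b$ they are continuous in $\ve\in[0,1]$ and $\zeta$; note that $\epi\psi^b_\ve$ is the image of $\epi\psi^b_1$ under $(v,\lm,\alpha)\mapsto(v/\ve,\lm,\alpha/\ve^\gamma)$. By (S3) they are jointly continuous over each piece of a finite semialgebraic partition. This gives (ii) and (iii) on the interiors of the pieces. The finite convex semialgebraic function $\sigma$ is differentiable on an open dense semialgebraic set, and $\partial\sigma(b)=\Lm_b$. We let $\mathcal R$ be the intersection of this set with the union of those interiors.
\end{proof}

\section{Exact Asymptotics for Perturbed KKT Systems}\label{kkt}

Here we determine what replaces the primal error bound of \cite[Theorem~3.1]{hms} when calmness is dropped. Consider $t_k\dn0$ and pairs $(x^k,\lm^k)\to(\ox,\olm)$ that satisfy
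\begin{equation}\label{pk}
\nabla_xL(x^k,\lm^k)=O(t_k),\qquad\lm^k\in N_K\Big(\Phi(x^k,0)+t_kb^k+O\big(\|x^k-\ox\|^2+t_k^2\big)\Big).
\end{equation}
KKT pairs of \eqref{P} with $t=t_k$ that converge to $(\ox,\olm)$ satisfy \eqref{pk} with $b^k=b$. For them, the next theorem needs no constraint qualification, no strict complementarity, and no uniqueness of multipliers.

\begin{theorem}[\bf leading term of KKT points under SOSC]\label{tkkt}
Let SOSC \eqref{sosc} hold at $(\ox,\olm)$, and let $(x^k,\lm^k)\to(\ox,\olm)$ satisfy \eqref{pk}. Assume either that $b^k=b$ for all $k$, or that $\Lm$ is bounded and $b^k\to b\in\mathcal R$. Then $\olm\in\Lm_b$ and
\[
\|x^k-\ox\|=O(t_k^\theta),\quad\mbox{where }\;\theta=\theta(b):=\frac1{2-\gamma(b)}.
\]
If $\gamma=\gamma(b)<1$, this order is exact: every cluster point $h$ of $t_k^{-\theta}(x^k-\ox)$ is nonzero and solves
\begin{equation}\label{ge}
0\in H_{\olm}h+\partial\pi_{\olm}(h).
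\end{equation}
Along the corresponding subsequence we have
\begin{equation}\label{mult}
\la b^k,\lm^k\ra-\sigma(b^k)=t_k^{2\theta-1}\big(\gamma^{-1}q_{\olm}(h)+o(1)\big).
\end{equation}
If in addition $q_{\olm}$ is positive definite on ${\rm span}\,\C$, then \eqref{ge} has a unique solution $h$, which minimizes $\frac12q_{\olm}+\pi_{\olm}$, and $x^k=\ox+t_k^\theta h+o(t_k^\theta)$.
\end{theorem}
\begin{proof}
By Taylor's formula, \eqref{pk} gives $\lm^k\in N_K(p^k)$, where
\begin{equation}\label{tay}
p^k=Ax^k+t_kb^k+e^k,\quad e^k=O(\|x^k\|^2+t_k^2),\quad g(\lm^k)=-H_{\olm}x^k+o(\|x^k\|)+O(t_k).
\end{equation}
Since $p^k\in K$ and $\la\lm^k,p^k\ra=0$, we have $\la\lm^k-\mu,p^k\ra\ge0$ for all $\mu\in K^\circ$. That is,
\begin{equation}\label{vi}
\la g(\lm^k)-g(\mu),x^k\ra+t_k\la b^k,\lm^k-\mu\ra+\la\lm^k-\mu,e^k\ra\ge0\quad\mbox{for all }\;\mu\in K^\circ.
\end{equation}

Consider first any subsequence along which $t_k=o(\|x^k\|)$. Each cluster point $d$ of $x^k/\|x^k\|$ satisfies $Ad\in K$ and $\la\olm,Ad\ra=0$, and so $d\in\C$. By \eqref{sosc} there is $\ell>0$ with $q_{\olm}(x^k)\ge2\ell\|x^k\|^2$ for large $k$. Let $\mu^k\in\Lm$ converge to $\olm$. Substituting \eqref{tay} into \eqref{vi} with $\mu=\mu^k$, we get
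\begin{equation}\label{key}
\ell\|x^k\|^2\le t_k\la b^k,\lm^k-\mu^k\ra
\end{equation}
for all large $k$ in the subsequence.

The choice $\mu^k=\olm$ in \eqref{key} rules out any subsequence on which $\|x^k\|^2/t_k$ stays away from zero. Hence $\|x^k\|^2=o(t_k)$. Dividing \eqref{vi} by $t_k$ for a fixed $\mu\in\Lm$ and passing to the limit gives $\la b,\olm-\mu\ra\ge0$. Thus $\olm\in\Lm_b$.

Now choose $\mu^k\in\Lm_{b^k}$ with $\mu^k\to\olm$. If $b^k=b$, take $\mu^k=\olm$. In the other case any choice works, since $\Lm$ is compact and $\Lm_b=\{\olm\}$. Suppose that $\|x^k\|/t_k^\theta\to\infty$ along a subsequence. Then $t_k=o(\|x^k\|)$, and \eqref{key} combined with \eqref{hold}, or with Proposition~\ref{reg}(ii), yields
\[
\ell\|x^k\|^2\le Mt_k\|g(\lm^k)\|^\gamma\le Mt_k\|x^k\|^\gamma.
\]
This is a contradiction, and so $\|x^k\|=O(t_k^\theta)$.

Let $\gamma<1$ and put $\ve_k:=t_k^\theta$, so that $t_k=\ve_k^{2-\gamma}=o(\ve_k)$. Pass to a subsequence with $h^k:=x^k/\ve_k\to h$ and $w^k:=e^k/\ve_k^2\to w$. By \eqref{tay} we have $v^k:=g(\lm^k)/\ve_k\to v:=-H_{\olm}h$. After division by $\ve_k^2$, inequality \eqref{vi} says that $(v^k,\lm^k)$ minimizes $\psi^{b^k}_{\ve_k}-\la(h^k,w^k),\cdot\ra$. These functions epi-converge to the proper function $\psi-\la(h,w),\cdot\ra$. By (E2) the pair $(v,\olm)$ minimizes the limit, and
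\begin{equation}\label{conv}
\psi^{b^k}_{\ve_k}(v^k,\lm^k)\to\psi(v,\olm)\in\R.
\end{equation}
In particular $\psi^*(h,w)<\infty$, and so $h\ne0$ by Theorem~\ref{prop}(iii). Minimality with respect to $v$ means that $v\in\partial\pi_{\olm}(h)$, which is \eqref{ge}. The function $s\mapsto s^\gamma\psi(v,\olm)-s\la v,h\ra$ is minimal at $s=1$, and therefore $\gamma\psi(v,\olm)=\la v,h\ra=-q_{\olm}(h)$. Together with \eqref{conv} and $\gamma\theta=2\theta-1$, this gives \eqref{mult}.

Finally, $\dom\pi_{\olm}\subset\C$. If $q_{\olm}$ is positive definite on ${\rm span}\,\C$, then $\frac12q_{\olm}+\pi_{\olm}$ is strongly convex and \eqref{ge} is its optimality condition. Hence all cluster points coincide.
\end{proof}

Thus, when $\gamma<1$, the Lipschitzian estimate fails along {\em every} sequence \eqref{pk}, and it fails at one and the same order. Since $q_{\olm}(h)>0$, formula \eqref{mult} shows that the distance from $\lm^k$ to $\Lm$ is at least of the larger order $t_k^{2\theta-1}$. The theorem does not assert that perturbed KKT points exist, because without a constraint qualification \eqref{P} may be infeasible for $t>0$.

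\section{Expansions of Optimal Values and Solutions}\label{val}

We turn to optimal and nearly optimal solutions, and we now allow the multiplier in the SOSC to depend on the critical direction. Each of the second-order conditions used below makes $\ox$ a strict local minimizer for $t=0$; see \cite[Section~3.3]{bs}. Fix a small closed ball $U$ around $\ox$ in which it is the only minimizer. Optimality in \eqref{P} is understood relative to $U$, and
\[
\vartheta(t):=\inf\{f(x,t)\,|\,x\in U,\ \Phi(x,t)\in K\}.
\]
A feasible path $x(t)\in U$ is {\em $o(t^r)$-optimal} if $f(x(t),t)=\vartheta(t)+o(t^r)$.

\begin{theorem}[\bf expansions when the linearized problem has no solution]\label{tval}
Let $\Lm\ne\emptyset$, let \eqref{dr} hold, and assume that
\begin{equation}\label{dsosc}
\max_{\lm\in\Lm_b}q_\lm(h)>0\quad\mbox{for all }\;h\in\C\setminus\{0\}.
\end{equation}
Suppose that \eqref{PL} has no optimal solution, so that $\theta=1/(2-\gamma)\in(1/2,1)$. Then:\\[1ex]
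{\bf(i)} The auxiliary problem
\begin{equation}\label{aux}
\mbox{\rm minimize }\;F(h):=\sup_{\lm\in\Lm_b}\big\{\tfrac12q_\lm(h)+\pi_\lm(h)\big\}
\end{equation}
has a finite optimal value $F_*>0$ and a nonempty compact solution set $S\subset\C\setminus\{0\}$.\\[1ex]
{\bf(ii)} With $\vartheta_1:=\nabla_tf(\ox,0)+\sigma(b)$ we have $\vartheta(t)=\vartheta(0)+t\,\vartheta_1+t^{2\theta}F_*+o(t^{2\theta})$.\\[1ex]
{\bf(iii)} Every $o(t^{2\theta})$-optimal path satisfies $\dist(t^{-\theta}(x(t)-\ox);S)\to0$. Conversely, for each $h\in S$ there is an $o(t^{2\theta})$-optimal path $x(t)=\ox+t^\theta h+o(t^\theta)$.
\end{theorem}
\begin{proof}
Put $t=\ve^{2-\gamma}$, so that $\ve=t^\theta$ and $t=o(\ve)$. Define
\[
F_\ve(h):=\ve^{-2}\big(f(\ve h,t)-t\vartheta_1\big)+\delta_K\big(\Phi(\ve h,t)\big)+\delta_U(\ve h).
\]
We first show that $F_\ve$ epi-converge to $F$. The support function of $K^\circ$ is $\delta_K$, and hence
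\[
\psi_\ve^*(h,w)=\ve^{-2}\big(\la c,\ve h\ra-t\sigma(b)\big)+\delta_K\big(\ve Ah+tb+\ve^2w\big).
\]
The mappings $w_\ve(h):=\ve^{-2}(\Phi(\ve h,t)-\ve Ah-tb)$ converge to $y(h)$ uniformly on bounded sets. Expanding $f$ as well, we obtain
\[
F_\ve(h)=\psi_\ve^*\big(h,w_\ve(h)\big)+\tfrac12\nabla^2_{xx}f(0,0)(h,h)+o(1)
\]
uniformly on bounded sets. By (E1) the functions $\psi_\ve^*$ epi-converge to $\psi^*$. Since $\Lm_b$ is bounded, Theorem~\ref{prop}(iii) shows that $\psi^*(h,\cdot)$ is either finite everywhere or identically $\infty$. In the latter case every sequence $h^k\to h$ is a recovery sequence. So Lemma~\ref{subst} implies that $F_\ve$ epi-converge to
\begin{equation}\label{Fpsi}
\psi^*\big(h,y(h)\big)+\tfrac12\nabla^2_{xx}f(0,0)(h,h)=F(h).
\end{equation}
The same alternative and the properness of $\psi^*$ show that $F$ is proper.

Next we verify the boundedness assumption in (E3). Suppose that $\ve_k\dn0$, $F_{\ve_k}(h^k)\le\alpha$, and $\|h^k\|\to\infty$. The points $x^k:=\ve_kh^k\in U$ are feasible for $t_k=\ve_k^{2-\gamma}$ and satisfy $f(x^k,t_k)\le t_k\vartheta_1+\alpha\ve_k^2$. The choice of $U$ gives $x^k\to0$. Since $t_k\le\ve_k=o(\|x^k\|)$, we may assume that $x^k/\|x^k\|\to d\in\C$. By \eqref{dsosc} there is $\lm\in\Lm_b$ with $q_\lm(d)>0$. Feasibility and Taylor's formula give
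\[
\alpha\ve_k^2\ge f(x^k,t_k)+\la\lm,\Phi(x^k,t_k)\ra-t_k\vartheta_1=\big(\tfrac12q_\lm(d)+o(1)\big)\|x^k\|^2.
\]
This contradicts $\|h^k\|\to\infty$.

Now (E3) shows that $S$ is nonempty and compact, and it gives (ii) and the first part of (iii). The second part follows from $\dist((h,F_*);\epi F_\ve)\to0$ for $h\in S$. By Theorem~\ref{prop}, the function $F$ is infinite at $0$ and outside $\C$. On $\C\setminus\{0\}$ it is positive, by \eqref{dsosc} and $\pi_\lm\ge0$. This proves (i).
\end{proof}

The assumptions \eqref{dr} and \eqref{dsosc} are those of the Lipschitzian regime in \cite[Section~4.7]{bs}, where \eqref{PL} is also required to have a solution. Rescaling a problem and passing to an epi-limit is the method of second subderivatives \cite[Chapter~13]{rw}. The difference here is that $x$ and $t$ are rescaled at different speeds. The balance between an unattained infimum and a quadratic term resembles approximate source conditions in Tikhonov regularization \cite{ho}.

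We proceed to the second missing regime. Let $\Lm=\emptyset$ and let \eqref{dr} hold. Then the optimal value of \eqref{PL} is $-\infty$. The semialgebraic function
\[
m(R):=\min\{\la c,h\ra\,|\,Ah+b\in K,\ \|h\|\le R\}\ge-\|c\|R
\]
is finite for large $R$ and tends to $-\infty$. By (S1) there are $a>0$ and a rational $\beta\in(0,1]$ with
\begin{equation}\label{beta}
m(R)=-aR^\beta(1+o(1))\quad\mbox{as }\;R\to\infty.
\end{equation}
We have $\beta=1$ exactly when $Ah\in K$ and $\la c,h\ra<0$ for some $h$, which is the classical case. By (S2) we may define $\Pi$ as the epi-limit, as $\tau\dn0$, of the sublinear functions
\[
\Pi_\tau(h,w):=\tau^{\beta-1}\la c,h\ra+\delta_K(Ah+\tau w).
\]
Both $\beta$ and $\Pi$ depend only on first-order data.

\begin{theorem}[\bf expansions without Lagrange multipliers]\label{tsing}
Let $\Lm=\emptyset$ and let \eqref{dr} hold. Assume that for each $h\in\C\setminus\{0\}$ there is $\lm\in\Lm^\infty$ with $\la\lm,y(h)\ra>0$. Then the problem
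\[
\mbox{\rm minimize }\;G(h):=\Pi\big(h,b+y(h)\big)
\]
has a finite optimal value $G_*<0$ and a nonempty compact solution set $S\not\ni0$, and
\[
\vartheta(t)=\vartheta(0)+t^{1-\beta/2}G_*+o(t^{1-\beta/2}).
\]
Every $o(t^{1-\beta/2})$-optimal path satisfies $\dist(t^{-1/2}(x(t)-\ox);S)\to0$. Each $h\in S$ is the limit of $t^{-1/2}(x(t)-\ox)$ for some such path.
\end{theorem}
\begin{proof}
We start with the properties of $\Pi$. By \eqref{dr}, the point $b$ is interior to a simplex contained in $K+\rge A$. Interpolating between its vertices, we find $r>0$ and a bounded mapping $z$ with $Az(u)+b+u\in K$ for $\|u\|\le r$. Fix $\rho>0$. If $Ah+\tau w\in K$ and $\rho\|w\|\le r$, then $\rho h/\tau+z(-\rho w)$ is feasible in \eqref{PL}. Hence \eqref{beta} gives
\[
\Pi_\tau(h,w)\ge-M(\tau+\|h\|)^\beta
\]
with $M$ depending only on $\rho$. So $\Pi$ is a proper sublinear function and $\Pi(0,\cdot)\ge0$. If $Ah+u\in K$, then $\Pi_\tau(\tau h,u)\to0$. Moreover, $\Pi_\tau(h,sw)=s^{1-\beta}\Pi_{s\tau}(h,w)$. Consequently,
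\begin{equation}\label{Pi}
\Pi(0,u)=0\;\mbox{ for }\;u\in K+\rge A,\qquad\Pi(sh,s'w)=s^\beta(s')^{1-\beta}\Pi(h,w)\;\mbox{ for }\;s,s'>0.
\end{equation}
Multiplying the minimizers that define $m(1/\tau)$ by $\tau$ and taking a cluster point, we get $h_0$ with $\Pi(h_0,b)\le-a$. For small $s>0$, subadditivity and \eqref{Pi} yield
\begin{equation}\label{neg}
G(sh_0)\le\Pi(sh_0,b/2)+\Pi\big(0,b/2+s^2y(h_0)\big)<0=G(0).
\end{equation}

Put $t=\tau^2$ and $G_\tau(h):=\tau^{\beta-2}f(\tau h,t)+\delta_K(\Phi(\tau h,t))+\delta_U(\tau h)$. Uniformly on bounded sets we have
\[
G_\tau(h)=\Pi_\tau\big(h,w_\tau(h)\big)+O(\tau^\beta),\quad\mbox{where }\;w_\tau(h):=\tau^{-2}\big(\Phi(\tau h,t)-\tau Ah\big)\to b+y(h).
\]
By Lemma~\ref{subst} the lower epi-limit of $G_\tau$ is at least $G$. Now let $G(h)<\infty$, put $w:=b+y(h)$, and take $s\in(0,1)$. Then $b+y(sh)=s^2w+(1-s^2)b$. For all $u$ near $b$, subadditivity and \eqref{Pi} give
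\[
\Pi\big(sh,s^2w+(1-s^2)u\big)\le s^{2-\beta}G(h).
\]
So Lemma~\ref{subst} applies at $sh$, and the upper epi-limit at $sh$ does not exceed $s^{2-\beta}G(h)$. Upper epi-limits are l.s.c. Letting $s\uparrow1$, we conclude that $G_\tau$ epi-converge to $G$.

Suppose that $\tau_k\dn0$, $G_{\tau_k}(h^k)\le\alpha$, and $\|h^k\|\to\infty$. As in the previous proof, $x^k:=\tau_kh^k\to0$. Since $\tau_k^{2-\beta}\le\tau_k=o(\|x^k\|)$, we may assume that $x^k/\|x^k\|\to d\in\C$. Choose $\lm\in\Lm^\infty$ with $\la\lm,y(d)\ra>0$. Since $t_k=o(\|x^k\|^2)$, we reach the contradiction
\[
0\ge\la\lm,\Phi(x^k,t_k)\ra=\big(\la\lm,y(d)\ra+o(1)\big)\|x^k\|^2.
\]
All the assertions now follow from (E3), epi-convergence, and \eqref{neg}.
\end{proof}

\begin{remark}[\bf the resulting classification]
Assume \eqref{dr} and the standard SOSC with generalized multipliers that may depend on the direction. If $\Lm=\emptyset$, Theorem~\ref{tsing} applies. If $\Lm\ne\emptyset$, let $\kappa$ be the infimum of $\max_{\lm\in\Lm_b}q_\lm(h)$ over unit vectors $h\in\C$. The case $\kappa<0$ belongs to the square-root regime of \cite[Section~4.8]{bs}. If $\kappa>0$, then either the Lipschitzian regime of \cite[Section~4.7]{bs} or Theorem~\ref{tval} applies.

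We prove nothing new in the borderline case $\kappa=0$. There, second-order data do not determine the solutions even for nonlinear programs. Indeed, minimize $x_1+\phi(x_2)$ subject to $x_1\ge t$ and $x_1\ge x_2^2$, where $\phi$ vanishes at $0$ together with its first two derivatives. The optimal $x_2$ are the minimizers of $\phi$ on $[-t^{1/2},t^{1/2}]$.
\end{remark}

\section{Calculations for Second-Order and Semidefinite Cones}\label{calc}

Although $\psi$ is defined by a limit, it has a finite conic description. Recall that a closed convex pointed cone with nonempty interior is {\em homogeneous} if its linear automorphisms act transitively on its interior. Products of half-lines, second-order cones, and semidefinite cones are homogeneous, and so are their polars.

\begin{theorem}[\bf conic representation of the auxiliary problem]\label{rep}
Let $K^\circ=\R^l\times D$ with $D$ homogeneous, let $\Lm_b\ne\emptyset$, and let $\gamma<1$. Then there is an affine subspace $\V\subset Y\times\R^n\times Y\times\R$, containing a point whose first component lies in $\inter K^\circ$, such that
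\begin{equation}\label{repf}
\psi(v,\lm)=\inf\{\alpha\,|\,(u,v,\lm,\alpha)\in\V,\ u\in K^\circ\}.
\end{equation}
Consequently, \eqref{aux} amounts to minimizing a quadratic function of $(h,X)\in\R^n\times Y$ subject to quadratic equations and $X\in K$. The equations can be taken linear if $\Lm_b$ is a singleton.
\end{theorem}
\begin{proof}
Fix $\olm\in\Lm_b$ and $e\in\inter D$. Consider the convex body
\[
\Omega_\ve:=\{\lm\in K^\circ\cap(\olm+\B)\,|\,\|g(\lm)\|\le\ve,\ \sigma(b)-\la b,\lm\ra\le\ve^\gamma\}
\]
and its centroid $\mu_\ve\in\inter K^\circ$. Let $T_\ve$ be an automorphism of $K^\circ$ that is the identity on $\R^l$ and maps the $D$-component of $\mu_\ve$ to $e$. With $p:=\dim Y$, the centroid satisfies $\mu_\ve+(\mu_\ve-\lm)/p\in\Omega_\ve$ for all $\lm\in\Omega_\ve$; see \cite[Section~2.3]{sch}. Hence the $D$-component of $T_\ve\lm$ lies in the bounded set $D\cap((p+1)e-D)$. So the sets $T_\ve\Omega_\ve$ are uniformly bounded.

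Define the $p$-dimensional affine subspaces
\[
\V_\ve:=\big\{\big(T_\ve\lm,\ g(\lm)/\ve,\ \lm,\ \ve^{-\gamma}(\sigma(b)-\la b,\lm\ra)\big)\;\big|\;\lm\in Y\big\}.
\]
By \eqref{hold} their points with $\lm=\mu_\ve$ stay bounded. Along some $\ve_k\dn0$ these points converge, and $\V_{\ve_k}$ converge to an affine subspace $\V$. The limit point has its first component in $\R^l\times\{e\}\subset\inter K^\circ$.

A point $(u,v,\lm,\alpha)\in\V$ with $u\in\inter K^\circ$ is a limit of points of $\V_{\ve_k}$ with $\lm^k\in K^\circ$. Hence $\psi(v,\lm)\le\alpha$. Approximation along a segment and lower semicontinuity extend this to all $u\in K^\circ$.

Conversely, let $\psi(v,\lm)$ be finite, and let $(v^k,\lm^k)$ be a recovery sequence. For a large constant $M$, both $\olm$ and $\olm+(\lm^k-\olm)/M$ belong to $\Omega_{\ve_k}$. So $T_{\ve_k}\lm^k$ is bounded. Any cluster point $u$ of it lies in $K^\circ$ and satisfies $(u,v,\lm,\psi(v,\lm))\in\V$. This proves \eqref{repf}.

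Conic duality under the Slater condition now gives $\psi^*(h,w)=\min_{X\in K}\delta_\V^*(-X,h,w,-1)$. The function $\delta_\V^*$ is linear on a subspace and infinite elsewhere. It remains to use \eqref{Fpsi}, noting that $F=\frac12q_{\olm}+\psi^*(\cdot,0)$ if $\Lm_b=\{\olm\}$.
\end{proof}

Normalizing by cone automorphisms to gain compactness is familiar from the rescaling of semidefinite factorizations \cite{bdp}.

We next treat the single second-order cone studied in \cite{hms}. Away from the vertex the reduced cone is polyhedral and $\gamma=1$, so only the case $K=\Q$ needs attention. We use the convention $\chi/0=\infty$ for $\chi>0$.

\begin{proposition}[\bf two-thirds law for the second-order cone]\label{soc}
Let $K=\Q$ and $\Lm_b\ne\emptyset$. If $\Lm_b=\{0\}$, or $\Lm$ meets $\inter(-\Q)$, or $b\in\rge A$, then $\gamma=1$. Otherwise $\gamma=1/2$, and for each nonzero $\olm\in\Lm_b$ we have
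\[
\pi_{\olm}(h)=\frac{\|\olm\|\,\chi(b)}{2\|Ah\|}\quad\mbox{for }\;h\in\C,\quad\mbox{where }\;\chi(b):=\dist^2\big(0;(b+\rge A)\cap\{\olm\}^\perp\big)\in(0,\infty).
\]
If also \eqref{sosc} holds, let $\hat h$ minimize $q_{\olm}(h)$ subject to $Ah=e:=(-\olm_0,\olm_r)/\|\olm\|$. Then $\theta=2/3$, and the unique solution of \eqref{ge} is
\begin{equation}\label{23}
h=\Big(\frac{\|\olm\|\,\chi(b)}{2\,q_{\olm}(\hat h)}\Big)^{1/3}\hat h.
\end{equation}
\end{proposition}
\begin{proof}
If $\Lm_b=\{0\}$, then $c=0$ and \eqref{dr} holds, so \eqref{PL} has a feasible point with value $0=\sigma(b)$. If $\Lm$ meets $\inter(-\Q)$, the value $\sigma(b)$ is attained in \eqref{PL} by conic duality. If $b=-Ah$, it is attained at $h$. In these cases Proposition~\ref{expo} gives $\gamma=1$.

In the remaining case $\olm$ lies on the boundary of $-\Q$. Put $u:=\olm/\|\olm\|$, so that $u$ and $e$ are orthonormal. A vector $\lm=su-re+z$ with $z\perp u,e$ belongs to $-\Q$ if and only if $s,r\ge0$ and $\|z\|^2\le2sr$. Also, $\C=\{h\,|\,Ah\in\R_+e\}$. We have $e\in\rge A$, since otherwise moving $\olm$ along $\ker A^*$ would produce a multiplier in $\inter(-\Q)$.

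The set $(b+\rge A)\cap\{u\}^\perp$ is nonempty. Otherwise $A^*u=0$ and $\la b,u\ra\ne0$, which contradicts $\olm\in\Lm_b$. Let $w$ be its element of least norm. Then $\chi:=\|w\|^2>0$, and $w$ is orthogonal to $\rge A\cap\{u\}^\perp$. Hence $w\perp e$, and $w+\alpha u\in\ker A^*$ for some $\alpha\in\R$.

For $\lm=su-re+z\in-\Q$ and $h\in\C$ we have
\[
\la g(\lm),h\ra=-r\|Ah\|,\qquad\la b,\lm-\olm\ra=\la w,z\ra+O(\|g(\lm)\|)\le\sqrt{2sr\chi}+O(\|g(\lm)\|).
\]
Thus $r=O(\|g(\lm)\|)$ and $\gamma\ge1/2$. For $\rho>0$ and small $\ve$, the points
\[
\lm_\ve:=\olm+\rho\sqrt\ve\,(w+\alpha u)-\frac{\ve\rho^2\chi}{2(\|\olm\|+\rho\alpha\sqrt\ve)}\,e
\]
lie in $-\Q$. They satisfy $g(\lm_\ve)=O(\ve)$ and $\la b,\lm_\ve-\olm\ra=\rho\chi\sqrt\ve+O(\ve)$. So $\gamma=1/2$, and the last two displays give
\[
\sup_{\rho>0}\Big\{\rho\chi-\frac{\rho^2\chi\|Ah\|}{2\|\olm\|}\Big\}\le\pi_{\olm}(h)\le\sup_{r\ge0}\Big\{\sqrt{2\|\olm\|r\chi}-r\|Ah\|\Big\}.
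\]
Both suprema equal $\|\olm\|\chi/(2\|Ah\|)$.

Finally, ${\rm span}\,\C=\C\cup(-\C)$, so \eqref{sosc} makes $q_{\olm}$ positive definite on this subspace. Minimizing $\frac12q_{\olm}+\pi_{\olm}$ first under $Ah=se$ and then over $s>0$ yields \eqref{23}.
\end{proof}

\begin{example}[\bf the counterexample of Hang, Mordukhovich and Sarabi]
The data in \cite[Example~3.2]{hms} are $f(x,0)=x_2^2$, $\Phi(x,0)=(x_2-x_1^2,x_2,0)$, $\ox=0$, and $\olm=(-1,1,0)$. The error bound fails there along
\[
x^k=(0,\alpha_k),\qquad\lm^k=\Big(-1,\ 1-2\alpha_k,\ 2\sqrt{\alpha_k-\alpha_k^2}\Big),\qquad\alpha_k\dn0.
\]
These pairs satisfy \eqref{pk} with $b^k=b=(0,0,1)$ and $t_k=2\alpha_k\sqrt{\alpha_k-\alpha_k^2}$. Here $\chi(b)=1$, $\hat h=(0,2^{-1/2})$, and $q_{\olm}(\hat h)=1$. Formula \eqref{23} gives $h=(0,2^{-2/3})$, in agreement with $\alpha_k\sim(t_k/2)^{2/3}$.
\end{example}

A similar formula holds for semidefinite programs whenever some critical direction is strictly complementary to the multiplier. Subscripts below denote matrix blocks.

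\begin{proposition}[\bf two-thirds law for the semidefinite cone]\label{sdp}
Let $K=\Sy^s_+$, and let $\olm=-\diag(0,\Gamma)\in\Lm_b$ with $\Gamma\succ0$. Suppose that $h\in\C$ satisfies $Ah=\diag(X,0)$ with $X\succ0$. Then the affine set $\mathcal P:=\{W_{12}\,|\,W\in b+\rge A,\ W_{22}=0\}$ is nonempty. If $0\in\mathcal P$, then $\gamma=1$. Otherwise $\gamma=1/2$ and
\[
\pi_{\olm}(h)=\min_{P\in\mathcal P}\tr\big(\Gamma P^*X^{-1}P\big).
\]
\end{proposition}
\begin{proof}
If $\mathcal P=\emptyset$, there is $V$ with $A^*\diag(0,V)=0$ and $\la b_{22},V\ra\ne0$. This contradicts $\olm\in\Lm_b$. For bounded $Z=-\lm\succeq0$ we have $\la g(\lm),h\ra=-\la X,Z_{11}\ra$. Hence $Z_{11}=O(\|g(\lm)\|)$ and $Z_{12}=O(\|g(\lm)\|^{1/2})$. For each $P\in\mathcal P$ it follows that
\[
\la b,\lm-\olm\ra=-2\la P,Z_{12}\ra+O(\|g(\lm)\|).
\]
So $\gamma\ge1/2$, and $\gamma=1$ if $0\in\mathcal P$.

Otherwise let $P$ attain the minimum $\nu>0$ in the statement, and put $E:=-X^{-1}P\Gamma$. By optimality, $\la E,(Az)_{12}\ra=0$ whenever $(Az)_{22}=0$. Hence there is $V$ such that the symmetric matrix with blocks $0,E,V$ lies in $\ker A^*$. The matrices
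\[
\lm_\ve:=-\begin{pmatrix}\ve E(\Gamma+\sqrt\ve V)^{-1}E^*&\sqrt\ve E\\ \sqrt\ve E^*&\Gamma+\sqrt\ve V\end{pmatrix}\in K^\circ
\]
satisfy $g(\lm_\ve)=O(\ve)$, $\la g(\lm_\ve),h\ra=-\ve\nu+o(\ve)$, and $\la b,\lm_\ve-\olm\ra=2\nu\sqrt\ve+O(\ve)$. Thus $\gamma=1/2$ and $\pi_{\olm}(h)\ge\nu$. For the reverse inequality, the Schur complement bound $Z_{11}\succeq Z_{12}Z_{22}^{-1}Z_{12}^*$ near $-\olm$ gives
\[
\pi_{\olm}(h)\le\sup_{J}\big\{-\la X,J\Gamma^{-1}J^*\ra-2\la P,J\ra\big\}=\nu.\qedhere
\]
\end{proof}

Both formulas have the shape of the classical curvature term. The critical direction $Ah$ now plays the role of the base point, and the perturbation $b$ plays the role of the direction.

With several cones, no restriction on the exponents remains. The construction below uses the familiar representation of rational powers by second-order cones \cite{bn}.

\begin{proposition}[\bf all rational exponents occur]\label{all}
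Every rational $\theta\in(1/2,1)$ occurs in Theorem~{\rm\ref{tval}} for a second-order cone program with a strongly convex quadratic objective, affine constraints, and a unique multiplier. Every rational $\beta\in(0,1)$ occurs in Theorem~{\rm\ref{tsing}} for a second-order cone program with quadratic data.
\end{proposition}
\begin{proof}
Fix integers $0<i<l$, and let $K:=(\Sy^2_+)^{l-1}$. This cone is isometric to a product of three-dimensional second-order cones. For $z=(z_0,\ldots,z_l)$, let $\mathcal H(z)$ be the tuple of matrices $\left(\begin{smallmatrix}z_{j-1}&z_j\\z_j&z_{j+1}\end{smallmatrix}\right)$, $0<j<l$. Suppose that $z_l=0$ and $\dist(\mathcal H(z);K)\le\ve$ with $\ve>0$. Then the numbers $u_j:=|z_j|+\ve$ satisfy $u_j^2\le4u_{j-1}u_{j+1}$. So $j\mapsto\log(2^{j^2}u_j)$ is convex, and
\begin{equation}\label{chain}
|z_j|\le M(|z_0|+\ve)^{1-j/l}\ve^{j/l}\quad\mbox{for }\;0<j<l.
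\end{equation}
For any affine subspace $\mathcal A\subset Y$ we can choose $c$ and $A$ so that $\|g(-Z)\|=\dist(Z;\mathcal A)$.

First take $\mathcal A:=\{\mathcal H(z)\,|\,z_0=1,\ z_l=0\}$, and let $\la b,-Z\ra$ be the off-diagonal entry of the $i$th matrix in $Z$. By \eqref{chain}, $\Lm=\{-\mathcal H(1,0,\ldots,0)\}$ and $\gamma\ge i/l$. The points $z_j=\ve^{j/l}$ give $\gamma=i/l$. Theorem~\ref{tval} applies to $f=\la c,x\ra+\frac12\|x\|^2$ and $\Phi=Ax+tb$, with $\theta=l/(2l-i)$.

Next take $\mathcal A:=\{\mathcal H(z)\,|\,z_i=1,\ z_l=0\}$ and $b:=\mathcal H(1,0,\ldots,0)$. By \eqref{chain}, $\Lm=\emptyset$ and $\Lm^\infty=-\R_+b$. Hence Theorem~\ref{tsing} applies to $f=\la c,x\ra$ and $\Phi=Ax+(t-\|x\|^2)b$. The minimax theorem gives
\[
-m(R)=\inf_{Z\in K}\big\{\la b,Z\ra+R\,\dist(Z;\mathcal A)\big\}.
\]
If the expression in braces equals $T$ and $R\ge2$, then \eqref{chain} with $j=i$ yields $1\le MTR^{-i/l}$. The points $z_j=R^{(i-j)/l}$ give $T\le2R^{i/l}$. Therefore $\beta=i/l$.
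\end{proof}

\section{Limit Laws for Sample Average Approximations}\label{stat}

In this final section the data $f=f(\cdot,0)$ and $\Phi=\Phi(\cdot,0)$ are replaced by random $C^1$ estimates $f_N$ and $\Phi_N$. We assume that
\begin{equation}\label{clt}
\|(f_N-f,\Phi_N-\Phi)\|_{C^1(U)}=O_p(N^{-1/2})\quad\mbox{and}\quad N^{1/2}\big(\Phi_N(\ox)-\Phi(\ox)\big)\Rightarrow B.
\end{equation}
Here $U$ is a ball around $\ox$, the arrow denotes convergence in distribution, and $B$ has a positive density on $Y$. For averages of $N$ independent samples, \eqref{clt} follows from the central limit theorem in $C^1(U)$ when $\Phi_N(\ox)$ has a nonsingular covariance. These assumptions are preserved by the reduction of Section~\ref{prel}.

\begin{theorem}[\bf nonstandard limit laws]\label{tstat}
Let $\Lm$ be nonempty and bounded, and let $q_\lm$ be positive definite on ${\rm span}\,\C$ for all $\lm\in\Lm$. Assume \eqref{clt}. Let $(x_N,\lm_N)$ be measurable KKT pairs of the sampled problems with $x_N\to\ox$ in probability, and put $\theta_*:=\min_{b\in\mathcal R}\theta(b)$. Then $x_N-\ox=O_p(N^{-\theta_*/2})$. If $\theta_*<1$, then
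\[
N^{\theta_*/2}(x_N-\ox)\Rightarrow h_*(B).
\]
Here $h_*(b)$ is the unique solution of \eqref{aux} for those $b\in\mathcal R$ with $\theta(b)=\theta_*$, and $h_*(b):=0$ otherwise. The limit is nonzero with positive probability.
\end{theorem}
\begin{proof}
Since $\Lm^\infty=\{0\}$, we have $\|\lm\|\le M\|A^*\lm\|$ on $K^\circ$. The sampled KKT conditions and \eqref{clt} therefore give $\lm_N=O_p(1)$. Put $b_N:=N^{1/2}(\Phi_N-\Phi)(x_N)$ and $v_N:=N^{1/2}\nabla_xL(x_N,\lm_N)$. Then $b_N\Rightarrow B$, $v_N=O_p(1)$, and
\begin{equation}\label{rel}
\nabla_xL(x_N,\lm_N)=N^{-1/2}v_N,\qquad\lm_N\in N_K\big(\Phi(x_N)+N^{-1/2}b_N\big).
\end{equation}
The vectors $(x_N,\lm_N,v_N,b_N)$ are tight. By the theorems of Prokhorov and Skorokhod, every subsequence has a further subsequence along which copies of these vectors converge almost surely. The copies still satisfy \eqref{rel}. Almost surely, the limit of $\lm_N$ lies in $\Lm$ and the limit $b$ of $b_N$ lies in $\mathcal R$.

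Theorem~\ref{tkkt} with $t=N^{-1/2}$ now applies to almost every realization. It shows that $N^{\theta_*/2}(x_N-\ox)$ is bounded, and that it converges to $h_*(b)$ if $\theta_*<1$. Since the initial subsequence was arbitrary, both conclusions follow. Finally, $h_*\ne0$ on the nonempty open set $\{b\in\mathcal R\,|\,\theta(b)=\theta_*\}$.
\end{proof}

We close by comparing this result with earlier work in the setting of \cite{hms}. Let $K=\Q$, let $\Lm=\{\olm\}$ with $\olm\ne0$ on the boundary of $-\Q$, and let \eqref{sosc} hold. By \cite[Proposition~3.4]{hms}, the multiplier mapping is calm exactly when $A$ is surjective. In that case solutions converge at the rate $N^{-1/2}$, as in the classical theory \cite{s91,kr}. If $A$ is not surjective, Proposition~\ref{soc} and Theorem~\ref{tstat} give
\[
N^{1/3}(x_N-\ox)\Rightarrow\Big(\frac{\|\olm\|\,\chi(B)}{2\,q_{\olm}(\hat h)}\Big)^{1/3}\hat h.
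\]
The function $\chi$ is a nonzero positive semidefinite quadratic form. For Gaussian $B$, the limit is therefore the cube root of a weighted chi-square variable times a fixed vector. The cube-root rates of Kim and Pollard \cite{kp} come from discontinuous criteria, whereas this one occurs for smooth, strongly convex problems that satisfy the Slater condition. Its sole cause is the failure of calmness of the multiplier mapping.

\begin{thebibliography}{99}\small
\bibitem{ac} A. Auslender and R. Cominetti, First and second order sensitivity analysis of nonlinear programs under directional constraint qualification conditions, Optimization 21 (1990), 351--363.
\bibitem{bn} A. Ben-Tal and A. Nemirovski, {\em Lectures on Modern Convex Optimization}, SIAM, 2001.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry}, Springer, 1998.
\bibitem{b92} J. F. Bonnans, Directional derivatives of optimal solutions in smooth nonlinear programming, J. Optim. Theory Appl. 73 (1992), 27--45.
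\bibitem{bcs} J. F. Bonnans, R. Cominetti and A. Shapiro, Sensitivity analysis of optimization problems under second order regular constraints, Math. Oper. Res. 23 (1998), 806--831.
\bibitem{br} J. F. Bonnans and H. Ram\'irez C., Perturbation analysis of second-order cone programming problems, Math. Program. 104 (2005), 205--227.
\bibitem{bs} J. F. Bonnans and A. Shapiro, {\em Perturbation Analysis of Optimization Problems}, Springer, 2000.
\bibitem{bdp} J. Bri\"et, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Math. Program. 153 (2015), 179--199.
\bibitem{dsz} C. Ding, D. Sun and L. Zhang, Characterization of the robust isolated calmness for a class of conic programming problems, SIAM J. Optim. 27 (2017), 67--90.
\bibitem{vdd} L. van den Dries, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{gj} J. Gauvin and R. Janin, Directional behaviour of optimal solutions in nonlinear mathematical programming, Math. Oper. Res. 13 (1988), 629--649.
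\bibitem{go} B. Gollan, On the marginal function in nonlinear programming, Math. Oper. Res. 9 (1984), 208--221.
\bibitem{hms} N. T. V. Hang, B. S. Mordukhovich and M. E. Sarabi, Augmented Lagrangian method for second-order cone programs under second-order sufficiency, J. Global Optim. 82 (2022), 51--81.
\bibitem{ho} B. Hofmann, Approximate source conditions in Tikhonov--Phillips regularization and consequences for inverse problems with multiplication operators, Math. Methods Appl. Sci. 29 (2006), 351--371.
\bibitem{kp} J. Kim and D. Pollard, Cube root asymptotics, Ann. Statist. 18 (1990), 191--219.
\bibitem{kr} A. J. King and R. T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, Math. Oper. Res. 18 (1993), 148--162.
\bibitem{mms} A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Parabolic regularity in geometric variational analysis, Trans. Amer. Math. Soc. 374 (2021), 1711--1763.
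\bibitem{ms} B. S. Mordukhovich and M. E. Sarabi, Criticality of Lagrange multipliers in variational systems, SIAM J. Optim. 29 (2019), 1524--1557.
\bibitem{rw} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer, 1998.
\bibitem{sch} R. Schneider, {\em Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{s88} A. Shapiro, Sensitivity analysis of nonlinear programs and differentiability properties of metric projections, SIAM J. Control Optim. 26 (1988), 628--645.
\bibitem{s91} A. Shapiro, Asymptotic analysis of stochastic programs, Ann. Oper. Res. 30 (1991), 169--186.
\bibitem{wd} S. Wang and C. Ding, Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming, arXiv:2110.10594.
\bibitem{zd} X. Zheng and C. Ding, Joint error bounds and quadratic growth in nonlinear semidefinite programming, arXiv:2612.26632.
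\end{thebibliography}
\end{document}
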